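# Do Parallelizable RNNs Have to Be Linear?

Claude

*Autonomous unpublished manuscript*

## Abstract

In exact arithmetic, linear RNNs (LRNNs) have circuits of nearly logarithmic depth, whereas ReLU RNNs are P-complete. We show that linearity is not the dividing line. Call a piecewise-linear RNN *totally positive* if long products of its averaged Jacobians have only positive minors. Examples include leaky-ReLU networks with totally positive weights, which can be fully coupled and unstable. In every fixed dimension $d$, we prove that $n$ steps of such an RNN have at most $2^{O(\log^d n)}$ linear regions, and that the exponent $\log^d n$ is optimal. These RNNs can therefore be evaluated exactly in depth $O(\log^{d+1}n)$ and quasipolynomial size. We then classify all LRNNs with finitely many transition matrices by how they respond to nonlinearity. If products of the matrices robustly have nonzero eigenvalues of distinct moduli, every sufficiently small nonlinear perturbation is parallelizable in this sense. Otherwise, arbitrarily small perturbations are P-complete. A Mamba channel with distinct decay rates is of the first kind, and DeltaNet is of the second.

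## 1 Introduction

Merrill et al. (2026) explain the parallelism of LRNNs through circuit complexity. They give circuits of depth $O(\log n\log^* n)$ for LRNNs over $\mathbb Q$, and they construct a nonlinear RNN that is P-complete. This leaves open where parallelism is lost between the two. Does it depend on the update being exactly linear? Can a recurrence with nonlinear feedback among all its neurons keep it?

Existing positive results avoid that setting. Newton-type methods (Danieli et al., 2025) approximate the trajectory, and their guarantees require a negative Lyapunov exponent (Gonzalez et al., 2025). Riccati models have an exact scan, but they are LRNNs in projective coordinates (Farsang et al., 2026). Scalar rational recurrences of higher degree admit only constant algebraic speedup (Kung, 1976). A ReLU network of width one has linearly many pieces (Bournez et al., 2026), but width two already allows exponentially many (Telgarsky, 2016).

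We identify a class of fully coupled nonlinear RNNs, in every dimension, that have exact circuits of polylogarithmic depth. The defining property is total positivity, and no contraction is assumed. The main step is a quasipolynomial bound on the number of linear regions (Theorem 1). It yields the circuits (Corollary 1), and its exponent is tight (Theorem 2). To our knowledge, no such bound was known for an open family of coupled nonlinear recurrences.

This class accounts for all parallelism that survives small perturbations of an LRNN. Each LRNN either becomes totally positive after a change of coordinates, or has P-complete perturbations of arbitrarily small size (Theorem 3).

| RNN class (fixed dimension $d$) | Exact evaluation |
|---|---|
| LRNNs (Merrill et al., 2026) | depth $O(\log n\log^*n)$, polynomial size |
| Totally positive nonlinear RNNs | depth $O(\log^{d+1}n)$, size $2^{O(\log^d n)}$ |
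| Small perturbations of a spectrally separated LRNN | depth $O(\log^{d+1}n)$, size $2^{O(\log^d n)}$ |
| Small perturbations of any other LRNN | P-complete |

*Table 1: Summary. The last three rows are proved here.*

Total positivity has long been used to prove convergence of nonlinear dynamical systems (Smillie, 1984; Margaliot & Sontag, 2019). That theory shows that two trajectories exchange order only boundedly often in their first coordinate. They can exchange order arbitrarily often in the interior coordinates, so it does not bound the number of activation patterns. Our proof closes this gap with an induction on dimension.

## 2 Preliminaries

The dimension $d$ is fixed. Norms are Euclidean, $[j]=\{1,\dots,j\}$, and $P_j:\mathbb R^d\to\mathbb R^j$ keeps the first $j$ coordinates. We write $M[I,J]$ for a submatrix.

### 2.1 Nonlinear RNNs

**Definition 1 (Cell).** A *cell* is a continuous map $F:\mathbb R^d\to\mathbb R^d$ with a finite set of hyperplanes, its *kinks*, such that $F$ is affine on each chamber of their complement.

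Every ReLU MLP defines a cell. The cell used at a step may depend on the token and on earlier layers, so we treat the cells as input. An *unrolled RNN* is a sequence $F_1,\dots,F_n$ of rational cells. Its *size* $s\ge n\ge2$ is the number of bits needed to list all kinks and affine pieces. A fixed RNN over a finite alphabet has $s=O(n)$.

A *trajectory* is a sequence with $u(t)=F_t(u(t-1))$. The *evaluation problem* gives the cells, a rational $u(0)$ and an affine readout, all counted in $s$. It asks whether the readout of $u(n)$ is positive. This problem is in P.

The kinks of $F_{t+1}$ are said to be at time $t$. For a trajectory that avoids all kinks, its *itinerary* records its side of each kink. A *region* is a nonempty set consisting of all initial states with one itinerary. It is an open polyhedron on which every $u(t)$ is affine.

### 2.2 Totally Positive RNNs

A matrix is *totally positive* (TP) if all its minors are strictly positive.

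**Definition 2 (Totally Positive RNN).** A compact set $\mathcal K$ of $d\times d$ matrices is *oscillatory* if, for some $r\ge1$, every product of at least $r$ members is TP. A *$\mathcal K$-cell* is a cell such that the convex hull of its Jacobians lies in $\mathcal K$. An RNN is *totally positive* if all its cells are $\mathcal K$-cells for one fixed oscillatory set $\mathcal K$.

Members of $\mathcal K$ are invertible. A small closed neighborhood of $\mathcal K$ is again oscillatory, since only products of lengths $r,\dots,2r-1$ need checking.

We use two classical facts (Gantmacher & Krein, 2002). First, TP matrices have distinct positive eigenvalues. Second, consider invertible matrices with nonnegative minors and positive entries adjacent to the diagonal. Every nonempty product of at least $d-1$ of them is TP.

**Example.** Let $\phi$ be the leaky ReLU and let
$$h_t=\phi\big(A(x_t)h_{t-1}+b(x_t)\big).$$
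Suppose that each of the finitely many matrices $A(x)$ is either TP, or strictly diagonally dominant and tridiagonal with three positive diagonals. The Jacobians have the form $DA(x)$ with $D$ positive diagonal. By the second fact, this RNN is totally positive.

**Lemma 1.** There are a rational invertible matrix $S$ and a constant $\Gamma$ such that $SDS^{-1}$ is TP whenever $D$ is positive diagonal and $D_{ii}\ge\Gamma D_{i+1,i+1}$ for all $i$.

*Proof.* Applying Gram–Schmidt to a TP matrix gives an orthogonal $S$ with all $\det S[I,[j]]>0$. By density we may take $S$ rational. By Cauchy–Binet,
$$\det (SDS^\top)[I,J]=\sum_K\det S[I,K]\,\det D[K,K]\,\det S[J,K].$$
For large $\Gamma$, the positive term $K=[j]$ dominates. ∎

### 2.3 Circuit Complexity

Circuits are Boolean, have bounded fan-in, and are constructible in polylogarithmic space. Problems with such circuits of polylogarithmic depth and quasipolynomial size can be solved in polylogarithmic space (Borodin, 1977). They are therefore not P-complete unless all of P has polylogarithmic space. Completeness is under logspace reductions.

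## 3 Simulating Totally Positive RNNs with Parallel Circuits

Constants in this section depend only on $d$ and $\mathcal K$.

**Theorem 1 (Region Upper Bound).** A totally positive unrolled RNN of length $n$ and size $s$ has at most $s^{O(\log^{d-1}n)}$ regions.

*Proof sketch.* Choose one trajectory from each region. Two trajectories exchange order in coordinate 1 only $O(1)$ times. Hence any collection of thresholds on that coordinate, at any times, splits the family into polynomially many classes. With suitable thresholds, each region contains a line segment that extends far across its class.

Next compare one trajectory with the segment through another, using the second coordinate. We show that any kink between them is almost parallel to the segment. The segment and the displacement therefore evolve by a common linear system that is still oscillatory. So this comparison also changes sign only $O(1)$ times, and we can refine again to obtain planes in place of segments.

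After $d$ stages each class lies in a single region. Every stage except the last works up a binary tree of time windows and contributes a factor $\log n$ to the exponent. The full proof is in Appendices A and B. ∎

**Corollary 1 (Parallel Simulation).** Totally positive RNNs can be evaluated exactly by circuits of depth $O(\log^{d+1}s)$ and size $2^{O(\log^d s)}$.

*Proof.* For each dyadic block of cells, we list its regions, with their defining inequalities and affine maps. By Theorem 1 each list has at most $N=2^{O(\log^d s)}$ entries. Each entry has $\mathrm{poly}(s)$ bits.

To merge adjacent blocks, process all pairs of entries in parallel. Compose the two maps, pull back the second set of inequalities, and test feasibility. By Helly's theorem it suffices to test every $d+1$ inequalities. Each such test takes a constant number of arithmetic operations, so this step has depth $O(\log s)$. Removing infeasible pairs by prefix counting has depth $O(\log N)$. There are $O(\log n)$ levels of merging.

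The Jacobians are invertible, so the closures of the regions cover $\mathbb R^d$. Choose a region whose closure contains $u(0)$ and apply its affine map. By continuity the result is $u(n)$. ∎

The region bound cannot be made polynomial for $d\ge2$, and each extra dimension costs a logarithm.

**Theorem 2 (Region Lower Bound).** Fix a positive rational diagonal matrix $D$ and $\varepsilon>0$. For all large $n$, there is an unrolled RNN of length $n$ and size $\mathrm{poly}(n)$ with $2^{\Omega(\log^d n)}$ regions. Its cells have the form $Dh+G_t(h)$, where $G_t$ is $\varepsilon$-Lipschitz.

The proof is in Appendix C. If $D$ has strictly decreasing entries and $\varepsilon$ is small, this RNN is totally positive in the basis of Lemma 1. Thus the exponent in Theorem 1 is optimal.

## 4 Which LRNNs Tolerate Nonlinearity?

Let $\mathcal A$ be the finite set of rational transition matrices of an LRNN. An *$\varepsilon$-perturbation* is an unrolled RNN with cells
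$$F_t(h)=A_th+G_t(h),\qquad A_t\in\mathcal A,\quad \mathrm{Lip}(G_t)\le\varepsilon .$$
Taking each $G_t$ constant recovers the LRNN. The number $\varepsilon$ is fixed and does not shrink with $n$.

**Definition 3 (Spectral Separation).** The set $\mathcal A$ is *separated* if, for some $\varepsilon_0>0$, every nonempty product of matrices within distance $\varepsilon_0$ of $\mathcal A$ has eigenvalues satisfying $|\lambda_1|>\dots>|\lambda_d|>0$.

**Theorem 3 (Dichotomy).**

1. If $\mathcal A$ is separated, then for some $\varepsilon>0$ all its $\varepsilon$-perturbations satisfy the bounds of Theorem 1 and Corollary 1.
2. Otherwise, for every $\varepsilon>0$, evaluating $\varepsilon$-perturbations is P-complete.

*Proof sketch.* In the first case, the transitions along any input can be diagonalized in uniformly well-conditioned bases, with exponential gaps between the diagonal entries. Lemma 1 then reduces the claim to Theorem 1. In the second case, either a transition is singular or a slightly perturbed product acts as a scalar on a plane. Small nonlinear steps can then accumulate into a map that evaluates a Boolean gate. See Appendix D. ∎

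**Separated LRNNs.** Every finite set of positive diagonal matrices with strictly decreasing entries is separated. Indeed, a neighborhood of it is oscillatory in the basis of Lemma 1, so every product has a TP power. This covers a Mamba channel with distinct decay rates and finitely many positive step sizes.

**Non-separated LRNNs.** A DeltaNet transition $I-\beta kk^\top$ has a repeated eigenvalue when $d\ge3$. A permutation-diagonal transition $PD$ with $P\ne I$ is singular or has two eigenvalues of equal modulus. A nonreal eigenvalue also rules out separation.

The dichotomy is independent of stability. Small perturbations of the expanding matrix $\mathrm{diag}(4,2)$ are parallelizable, while those of the contracting matrix $\frac12I_2$ are P-complete. This is consistent with Gonzalez et al. (2025), whose guarantees concern approximate evaluation.

## 5 Conclusion

Exact evaluation in polylogarithmic depth does not require a linear update. It holds for all totally positive RNNs, and spectral separation determines which LRNNs keep it under small nonlinear perturbations.

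These results concern fixed dimension and piecewise-linear cells, and the circuits are too large for practical use. Theorem 2 shows that listing regions cannot give polynomial size. It remains open whether another algorithm puts totally positive RNNs in NC.

## A Products of Totally Positive Matrices

A property holds *in phases* on a time interval if, after deleting $O(1)$ *exceptional* times, the rest splits into $O(1)$ intervals on each of which the property holds. Positive constants $c,C$ depend only on $d$ and $\mathcal K$.

The next lemma is a quantitative, discrete-time relative of the Floquet theory of Fang et al. (2013) and the finiteness theorem of Saldanha et al. (2023).

**Lemma 2 (Top Minors).** Let $\mathcal K$ be oscillatory. Let $X(t)=M_tX(t-1)$, where $M_t\in\mathcal K$ and $X(0)$ is a $d\times j$ matrix of rank $j$. Then, in phases, $\det P_jX(t)$ has constant nonzero sign and $|x|\le C|P_jx|$ for every $x$ in the column space of $X(t)$.

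*Proof.* Call a unit triangular matrix *triangular TP* if every minor not forced to vanish by its shape is positive. Every TP matrix factors uniquely as $\Phi=L(\Phi)D(\Phi)U(\Phi)$, where $L$ and $U$ are lower and upper triangular TP and $D$ is positive diagonal (Cryer, 1973).

Add $3r$ matrices from $\mathcal K$ at each end of the sequence. Let $\Phi_t$ be the product up to time $t$ and $\Psi_t$ the product after it. Let $T=\Psi_t\Phi_t$ be the total product.

*Step 1: compactness.* Let $\Phi=M\Phi'$, where $M$ has $r$ factors and $\Phi'$ has at least $r$. Each entry of $L(\Phi)$ below the diagonal is a ratio of two minors of $\Phi$ on the same columns. All minors of $M$ lie in $[c,C]$, so Cauchy–Binet bounds these entries by a constant.

If $\Phi'$ has at least $2r$ factors, this bound also applies to $N=L(\Phi')$, and $L(\Phi)=L(MN)$. Unit lower triangular matrices with bounded entries and nonnegative minors form a compact set, and $MN$ is TP for each of them. By continuity, $L_t:=L(\Phi_t)$ lies in a fixed compact set of triangular TP matrices. By transposition, so does $U_t:=U(\Psi_t)$.

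*Step 2: a moving basis.* The product $U_tL_t$ is TP. Indeed, in the Cauchy–Binet expansion of a minor all terms are nonnegative, and the term using the last indices is positive. Put
$$U'_t=U(U_tL_t),\qquad E_t=L_t(U_t')^{-1},\qquad D_t=D(\Phi_t)=\mathrm{diag}(\mu_1(t),\dots,\mu_d(t)).$$
Factoring $\Psi_t\Phi_t$ gives $U(T)=D_t^{-1}U'_tD_tU(\Phi_t)$. Hence
$$E_tD_t=\Phi_tU(T)^{-1}.\tag{1}$$
By Step 1, $E_t$ and $E_t^{-1}$ are bounded. By (1), $D_tD_{t-1}^{-1}=E_t^{-1}M_tE_{t-1}$, so $\mu_i(t)/\mu_i(t-1)\in[c,C]$.

Jacobi's formula for minors of an inverse gives
$$\det E_t[[j],I]=(-1)^{\sum I+\sum[j]}\det U'_t[I^c,[j]^c].\tag{2}$$
The minor on the right uses the last $d-j$ columns, so it is at least $c$. Thus (2) is bounded away from zero, and its sign depends only on $I$.

*Step 3: exponential gaps.* Fix $i<d$. Let $w(t)$ be the vector of $i\times i$ minors of (1) on columns $[i]$. Let $w'(t)$ be the vector of minors on columns $[i-1]\cup\{i+1\}$. Every entry of $w(t)$ is within constant factors of $\mu_1(t)\cdots\mu_i(t)$. So the entrywise ratio $q(t)=w'(t)/w(t)$ satisfies $\|q(t)\|_\infty=\Theta(\mu_{i+1}(t)/\mu_i(t))$.

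Both vectors evolve by the same matrix of minors. Consequently $q(t+r)$ is obtained from $q(t)$ by a row-stochastic matrix with entries at least $c$. The quantity $\max q-\min q$ therefore decays exponentially.

The matrix $TU(T)^{-1}$ is lower triangular, so its minor on rows $[i]$ and columns $[i-1]\cup\{i+1\}$ vanishes. That minor is a positive combination of the entries of $w'(t)$, since $\Psi_t$ is TP. Hence $\min q(t)\le0\le\max q(t)$. It follows that
$$\frac{\mu_{i+1}(t')}{\mu_i(t')}\le Ce^{-c(t'-t)}\,\frac{\mu_{i+1}(t)}{\mu_i(t)}\qquad(t\le t').\tag{3}$$

*Step 4: one term dominates.* By (1), $X(t)=E_tD_tY$ for a fixed matrix $Y$. Let $p_I(t)$ be the minor of $D_tY$ on rows $I$. Fix a small constant $\eta$. Call $t$ exceptional if two nonzero minors whose row sets differ in one element have absolute ratio in $[\eta,1/\eta]$. By (3) there are $O(1)$ such times.

At any other time, let $I$ maximize $|p_I(t)|$. By Cramer's rule, $D_tY\,\big((D_tY)[I,[j]]\big)^{-1}$ is the identity on rows $I$ and has entries smaller than $\eta$ in absolute value elsewhere. Therefore
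$$X(t)=\big(E_t[[d],I]+O(\eta)\big)\,(D_tY)[I,[j]].$$
By (2), this gives $|x|\le C|P_jx|$ on the column space. It also shows that the sign of $\det P_jX(t)$ depends only on $I$.

All other minors of $D_tY$ are $O(\eta)|p_I(t)|$, and one step changes each by a bounded factor. So $I$ is the same at consecutive nonexceptional times. ∎

## B Proof of the Region Upper Bound

Add the $d$ coordinate hyperplanes to the kinks of each cell. This cannot decrease the number of regions.

### B.1 Windows and Tests

A *window* of level $i$ is the nonempty intersection of $\{0,\dots,n-1\}$ with a dyadic interval of length $2^i$. The itinerary on a window records only the kinks at its times.

A *test* is an affine form $\ell$ together with a time $t$. Its linear part $\bar\ell$ has norm 1, and we identify $\ell$ with $-\ell$. We abbreviate $\ell(u(t))$ to $\ell(u)$, and its sign is the *outcome*. A form has *order $j$* if it depends only on the first $j$ coordinates.

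An itinerary on a window determines affine bijections between the states at any two of its times. We use these to *transport* forms from one time to another.

We build tests by eliminating coordinates, as in cylindrical decomposition (Collins, 1975). Given a finite family of affine forms and $1\le j<d$, consider the nonzero coefficient vectors $\alpha$ for which $\sum\alpha_\ell\ell$ has order $j$. A vector of minimal support has at most $d$ nonzero entries and is determined, up to scale, by its support. The resulting form, if nonconstant, is a *$j$-eliminant*. We normalize its linear part to norm 1.

Set $R=C_0s^2$ for a large constant $C_0$. Parameters $\rho$ and $\gamma$ are chosen below. The points $\pm(1+1/R)^i$, $i\in\mathbb Z$, cut $\mathbb R\setminus\{0\}$ into intervals. For an eliminant $m$, take those intervals that contain a value $m(x)$ with $|x|\le\rho$ and $|m(x)|\ge\gamma$. The *grid* of $m$ consists of the forms $m-\theta$, where $\theta$ is an endpoint of such an interval. Since $m$ varies by at most $2\rho$ on the ball, the grid has $O(R\log(\rho/\gamma))$ members.

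For a set $Z$ of trajectories and a window $W$, define sets of tests $T_j=T_j(Z,W)$ downward in $j$. Write $S_j=T_j\cup\dots\cup T_d$.

- $T_d$ consists of the kinks at times in $W$.
- For $1\le j<d$, take each window $W'\subseteq W$, each itinerary on $W'$ of a member of $Z$, and each $t\in W'$. Along that itinerary, transport to time $t$ all tests of $S_{j+1}$ with times in $W'$. Put the grids of their $j$-eliminants into $T_j$, as tests at time $t$.

Tests in $T_j$ have order $j$. Downward induction on $j$ gives two properties.

**(Monotonicity)** If $Z'\subseteq Z$ and $W'\subseteq W$, then $T_j(Z',W')\subseteq T_j(Z,W)$.

**(Size)** If $Z$ has $K$ itineraries on $W$, then the numbers of eliminants and tests are at most $(sK\log(\rho/\gamma))^{O(1)}$.

**Choosing representatives.** We pick a set $Z_0$ with one trajectory from each region. Its eliminants and tests depend only on the at most $2^{O(s)}$ itineraries, so they are determined before the trajectories are picked.

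Each region is defined by strict inequalities with $\mathrm{poly}(s)$ bits. It therefore contains a ball of radius $2^{-\mathrm{poly}(s)}$ whose trajectories have norm at most some common $\rho=2^{\mathrm{poly}(s)}$. Pick a uniformly random point of this ball. The linear parts of transport maps and their inverses have norm $2^{O(n)}$. So, for a given eliminant $m$ at time $t$,
$$\Pr\big[\,|m(u(t))|<\gamma\,\big]\le\gamma\,2^{\mathrm{poly}(s)}.$$
By a union bound, for a suitable $\gamma=2^{-\mathrm{poly}(s)}$ we can choose $Z_0$ so that $|m(u(t))|\ge\gamma$ always holds and no member lies on a test hyperplane. From now on, $Z\subseteq Z_0$.

In particular, if $u\in Z$ and a point $x$ has the same outcomes as $u(t)$ on the grid of $m$, then
$$|m(x)-m(u(t))|\le|m(u(t))|/R.\tag{4}$$

**Definition 4.** The pair $(Z,W)$ is *$k$-prepared* if all members of $Z$ agree on every test in $T_1(Z,W)\cup\dots\cup T_k(Z,W)$.

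By monotonicity, this property passes to subsets and subwindows.

### B.2 Long Directions Inside a Region

Fix $(Z,W)$ and $u\in Z$. Let $J_t$ be the Jacobian of $F_{t+1}$ at $u(t)$. Let $\mathcal V$ be the $d$-dimensional space of sequences on $W$ with $v(t+1)=J_tv(t)$.

**Lemma 3.** For $1\le j<d$ there is a $j$-dimensional subspace $V_j\subseteq\mathcal V$ with the following properties at every $t\in W$.

1. The map $v\mapsto P_jv(t)$ is a bijection from $V_j$ to $\mathbb R^j$. Write $Q_{j,t}$ for the projection of $\mathbb R^d$ onto $V_j(t)$ along $\ker P_j$.
2. Suppose $x$ has the same outcomes as $u(t)$ on the time-$t$ tests of $T_j$. Then the sequence $v\in V_j$ with $v(t)=Q_{j,t}(x-u(t))$ satisfies
$$|\bar\ell(v)|\le\delta|\ell(u)|\quad\text{for all }\ell\in S_{j+1},\qquad\text{where }\delta=Cn/R.$$

*Proof.* We use the local norm familiar from interior-point methods, and its quotient:
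$$\|v\|_u=\max_{\ell\in S_{j+1}}\frac{|\bar\ell(v)|}{|\ell(u)|},\qquad \|g\|_{u,t}=\min\{\|v\|_u:P_jv(t)=g\}.$$
The first is a norm because the coordinate hyperplanes are kinks.

Transport $S_{j+1}$ to time $t$ along the itinerary of $u$. By linear programming duality, $\|g\|_{u,t}$ is the maximum of $\bar m(g)$ over forms $m=\sum\alpha_\ell\ell$ of order $j$ with $\sum|\alpha_\ell||\ell(u)|\le1$.

An extreme point $\alpha$ of this set has minimal support. Otherwise, within its support, we could move it in two opposite directions while preserving the order condition and the weighted sum. So the maximum is attained by a constant form or by a multiple of an eliminant. Since $|m(u(t))|\le1$, inequality (4) gives
$$\|P_j(x-u(t))\|_{u,t}\le1/R$$
for $x$ as in part 2.

It remains to find $V_j$ with $\|v\|_u\le Cn\|P_jv(t)\|_{u,t}$ for all $v\in V_j$ and $t\in W$. By John's theorem we may replace $\|\cdot\|_u$ by a Euclidean norm, losing a factor $\sqrt d$. The quotient norm then becomes the length of the orthogonal projection onto a $j$-dimensional subspace $H_t\subseteq\mathcal V$.

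Let $G:\mathbb R^j\to\mathcal V$ be a standard Gaussian map. Its projection onto $H_t$ is a Gaussian $j\times j$ matrix. The distance from each column to the span of the others is the absolute value of a standard Gaussian. So the least singular value is below $c/n$ with probability $O(c/n)$. For small $c$, with positive probability this happens for no $t$, and also $\|G\|\le C$. Take $V_j$ to be the range of such a $G$. ∎

### B.3 Comparing Two Trajectories

Let $(Z,W)$ be $k$-prepared, with $0\le k<d$. Let $u,u'\in Z$ disagree on some test of $T_{k+1}$. Use the subspaces of Lemma 3 for $u$, and set $V_0=0$ and $Q_{0,t}=0$. For $0\le j\le k$, define
$$z_j(t)=u(t)+Q_{j,t}(u'(t)-u(t)),\qquad y_j(t)=u'(t)-z_j(t).$$
The first $j$ coordinates of $y_j(t)$ vanish. Call coordinate $j+1$ the *height* $\eta_j(t)$.

We may assume $\delta\le1/2$. By Lemma 3, every time-$t$ test $\ell\in S_{j+1}$ satisfies
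$$|\ell(z_j(t))-\ell(u)|\le|\ell(u)|/2.\tag{5}$$
In particular, $z_j(t)$ has the same outcomes as $u(t)$ on these tests.

**Lemma 4 (Heights).** For each $0\le j\le k$, in phases, $\eta_j$ has constant nonzero sign and $|y_j|\le C|\eta_j|$.

*Proof.* First, $y_j$ never vanishes. Otherwise $u'(t)=u(t)+v(t)$ at some time, with $v$ as in Lemma 3 (or $v=0$ if $j=0$). Then $u+v$ is a trajectory on $W$ that agrees with $u$ on all of $S_{j+1}$. Cells are injective, because their average Jacobians along segments lie in $\mathcal K$. So $u'=u+v$ on $W$. This contradicts the disagreement on $T_{k+1}\subseteq S_{j+1}$.

Fix an oscillatory closed neighborhood $\mathcal K'$ of $\mathcal K$. We use induction on $j$, with constants that do not depend on $C_0$. Consider a time $t$ that is nonexceptional for all $i<j$ and has $t+1\in W$. Drop $t$ from the notation and write $Q=Q_{j,t}$.

*Separating kinks are almost parallel to $V_j$.* Let $\ell$ be a kink at time $t$ that separates $u$ from $u'$, and let $i<j$. By (5), $z_i$ is on the same side as $u$, at distance at least $|\ell(u)|/2$ from the kink. Hence $|\ell(u)|\le2|y_i|$.

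Both $u'$ and $z_i$ agree with $u$ on the time-$t$ tests of $T_j$. For $u'$ this is preparedness. For $z_i$ it follows from (5), since $T_j\subseteq S_{i+1}$. Applying Lemma 3 to both points and subtracting gives
$$|\bar\ell(Qy_i)|\le2\delta|\ell(u)|\le4\delta|y_i|.$$
The form $\bar\ell Q$ has order $j$. By induction, the vectors $P_jy_i/|y_i|$ for $0\le i<j$ form a triangular matrix with bounded entries and diagonal entries of absolute value at least $1/C$. Therefore
$$\|\bar\ell Q\|\le C\delta.\tag{6}$$
For $j=0$ this holds trivially.

*A common linear system.* Let $M\in\mathcal K$ be the average Jacobian of $F_{t+1}$ on the segment from $z_j$ to $u'$, so that
$$My_j=F_{t+1}(u')-F_{t+1}(z_j).$$
The point $z_j$ lies in the chamber of $u$. Each chamber met by the segment can be reached from that chamber by crossing, one at a time, $O(s)$ kinks that separate $u$ from $u'$. Since the cell is continuous, crossing a kink $\ell$ changes the Jacobian by $b\bar\ell$ for a vector $b$ with $|b|\le C$. By (6), $\|(J_t-M)Q\|\le Cs\delta$.

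For $C_0$ large enough, it follows that
$$\widetilde M=M+(J_t-M)Q\in\mathcal K'.$$
This matrix agrees with $J_t$ on $V_j(t)$. It agrees with $M$ on $y_j$, since $Qy_j=0$. Hence
$$\widetilde M(u'(t)-u(t))=My_j+J_t(z_j-u(t))=u'(t+1)-u(t+1).$$

*Applying Lemma 2.* Fix a basis of $V_j$, and let $B(t)$ be the matrix of its values at time $t$. Put
$$X(t)=[\,B(t)\mid u'(t)-u(t)\,].$$
This has rank $j+1$ because $y_j\ne0$. We have shown that it evolves by matrices in $\mathcal K'$ outside $O(1)$ times. Also $B(t)$ evolves by matrices in $\mathcal K$, and
$$\det P_{j+1}X(t)=\eta_j(t)\det P_jB(t),$$
where an empty determinant is 1. Lemma 2, applied to $B$ and to $X$ on each remaining interval, gives the claim about signs. Since $y_j$ lies in the column space of $X$, it also gives $|y_j|\le C|P_{j+1}y_j|=C|\eta_j|$. ∎

**Lemma 5 (Few Outcomes).** Let $(Z,W)$ be $k$-prepared, with $k<d$, and let $T\subseteq T_{k+1}(Z,W)$. Then the members of $Z$ have at most $(|T|+1)^{C}$ different outcome vectors on $T$.

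*Proof.* Orient each test so that its coefficient on coordinate $k+1$ is nonnegative. Suppose $\ell\in T$, at time $t$, separates $u$ from $u'$. By (5) it also separates $z_k(t)$ from $u'(t)$. Since $\ell$ has order $k+1$, its values at these two points differ by a nonnegative multiple of $\eta_k(t)$. So $\ell(u')$ has the sign of $\eta_k(t)$.

Suppose $m$ tests of $T$ are shattered by $Z$, and sort them by time. Choose $u'$ with alternating outcomes and $u$ with the opposite outcomes. Then $\eta_k$ changes sign at least $m-1$ times, so $m=O(1)$ by Lemma 4. Finally, a set system of VC dimension $C$ on $|T|$ points has at most $(|T|+1)^C$ members (Sauer, 1972). ∎

### B.4 Proof of Theorem 1

Let $N_k$ be the largest number of itineraries on $W$ among members of $Z$, over all $k$-prepared pairs $(Z,W)$. The number of regions is $N_0$. Lemma 5 with $T=T_d$ gives $N_{d-1}\le s^{O(1)}$.

Now let $k<d-1$ and let $(Z,W)$ be $k$-prepared. We refine $Z$ in rounds $i=0,1,\dots$. After round $i$, every part $Y$ will be $(k+1)$-prepared on every level-$i$ window inside $W$.

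Before round $i\ge1$, a part $Y$ has at most $N_{k+1}$ itineraries on each window of level $i-1$. So it has at most $N_{k+1}^2$ on each window of level $i$. Before round 0, there are $s^{O(1)}$ itineraries on each single time. In either case, the size property bounds
$$T=\bigcup_{W'\subseteq W\text{ of level }i}T_{k+1}(Y,W')$$
by $(sN_{k+1})^{O(1)}$.

By monotonicity, $T\subseteq T_{k+1}(Z,W)$. Split $Y$ according to the outcomes on $T$. By Lemma 5 this creates $(sN_{k+1})^{O(1)}$ parts. By monotonicity again, each is $(k+1)$-prepared on all level-$i$ windows inside $W$.

After $O(\log n)$ rounds, every part is $(k+1)$-prepared on $W$ itself. Hence
$$N_k\le(sN_{k+1})^{O(\log n)}.$$
Applying this for $k=d-2,\dots,0$ gives $N_0\le s^{O(\log^{d-1}n)}$. ∎

## C Proof of the Region Lower Bound

The construction doubles a program's length while multiplying its number of pieces by much more. This follows the pattern of lower bounds for parametric shortest paths (Carstensen, 1983; Mulmuley & Shah, 2001). We nest it once for each dimension.

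A *program* is a sequence of instructions $x_a\leftarrow x_a+\varphi(x_b)$. Here $\varphi$ is continuous with at most three linear pieces, and $a=b$ is allowed. Fix a power of two $\tau\le1/4$. An instruction is *weak* if it or its inverse has a $\tau$-Lipschitz $\varphi$. Weak instructions are closed under inversion, and their $\varphi$ is $2\tau$-Lipschitz.

Fix an integer $J\ge1$. Put $K_k=2^{J^k}$, $K=K_d$ and $\theta_k=4^{-k}$.

**Lemma 6 (Staircases).** For $1\le k\le d$ there is $\eta_k>0$, with $\log(1/\eta_k)\le\mathrm{poly}(J)\log(1/\tau)$, such that the following holds. Let $q\ge1$ be an integer with $qK_k\le K$, and let $|\eta|\le\eta_k$. Then a program $\mathrm{Stair}_k(q,\eta)$ of $O(2^{kJ})$ weak instructions on $k$ registers maps
$$(x,0,\dots,0)\mapsto(x+\eta\lfloor i/q\rfloor,0,\dots,0)$$
whenever $|x-i|\le\theta_k$ for an integer $0\le i<qK_k$.

*Proof.* For $k=1$, take $\eta_1=\tau/(8K)$. For each $a=1,\dots,K_1-1$, add a ramp that equals 0 below $aq-5/8$ and equals $\eta$ above $aq-3/8$. The register stays within $3/8$ of $i$, so exactly $\lfloor i/q\rfloor$ ramps contribute.

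For $k>1$, let $m=K_{k-1}$, so that $K_k=m^J$. For $0\le j\le J$, define
$$q_j=qm^{J-j},\qquad i_j=i\bmod q_j,\qquad r_j(x)=x-q_j\lfloor i/q_j\rfloor.$$
Then $r_0=x$ and $r_{j+1}=r_j-q_{j+1}\lfloor i_j/q_{j+1}\rfloor$. Set
$$\kappa=\frac{\min(\tau,\theta_k,\eta_{k-1})}{2K},\qquad e_j=\tau\kappa^j.$$

We construct programs $\mathrm{Rem}_j$ that map $(x,y,0,\dots,0)$ to $(x,y+e_jr_j(x),0,\dots,0)$ whenever $|x-i|\le2\theta_k$ and $|y|\le e_j$. The program $\mathrm{Rem}_0$ is one instruction. The program $\mathrm{Rem}_{j+1}$ is as follows.

1. Divide $y$ by $1+\kappa$.
2. Run $\mathrm{Rem}_j$.
3. Run $\mathrm{Stair}_{k-1}\big(q_{j+1},-\kappa q_{j+1}/(1+\kappa)\big)$ on registers $2,\dots,k$, all measured in units of $e_j$.
4. Multiply $y$ by $1+\kappa$.
5. Run $\mathrm{Rem}_j^{-1}$.

Changing all units by the same factor preserves Lipschitz constants. At step 3, $y/e_j$ is within $2\theta_k+\kappa\le\theta_{k-1}$ of $i_j$, so the inner staircase applies. If $y_0$ is the initial value, then after step 4,
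$$y=y_0+e_{j+1}r_{j+1}+e_jr_j.$$
Since $|y_0+e_{j+1}r_{j+1}|\le(1+K)e_{j+1}\le e_j$, step 5 removes exactly $e_jr_j$.

Finally, let $\eta_k=\min(\tau e_J,\theta_k/K)$, and let $\mathrm{Stair}_k(q,\eta)$ be
$$\mathrm{Rem}_J;\quad y\leftarrow y-e_Jx;\quad x\leftarrow x-\frac{\eta}{e_Jq}\,y;\quad y\leftarrow y+e_Jx;\quad\mathrm{Rem}_J^{-1}.$$
The middle instruction sees $y=-e_Jq\lfloor i/q\rfloor$ and makes the required change to $x$. The new $x$ is within $2\theta_k$ of $i$, so the remaining steps restore $y=0$.

Each increase of $j$ doubles the length and adds $O(2^{(k-1)J})$ instructions. The total is $O(2^{kJ})$. ∎

*Proof of Theorem 2.* Choose $J=\Theta(\log n)$ so that $\mathrm{Stair}_d(1,\eta_d)$ has at most $n$ instructions. Pad it with identities to obtain $g_1,\dots,g_n$, and set
$$F_t(h)=D^tg_t(D^{1-t}h).$$
The map $F_t-D$ is $\tau2^{O(n)}$-Lipschitz. This is at most $\varepsilon$ for a suitable $\tau=2^{-\Theta(n)}$. All constants then have $\mathrm{poly}(n)$ bits.

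On $K$ intervals of the first axis, the composite agrees with $K$ different affine maps. The closures of the regions cover this axis, and the composite is affine on each closure. So there are at least $K=2^{J^d}$ regions. ∎

## D Proof of the Dichotomy

Constants in this appendix may depend on $\mathcal A$.

### D.1 Separated LRNNs

The next lemma is an instance of a principle of Mañé (1982) and Bonatti et al. (2003): robust spectral gaps along periodic orbits are uniform. We give a direct proof.

**Lemma 7.** Let $\mathcal A$ be separated. For every $\Gamma$ there is an $r$ with the following property. For any $A_1,\dots,A_n\in\mathcal A$, there are matrices $E_t$ with $\|E_t^{\pm1}\|\le C$ such that $D_t=E_t^{-1}A_tE_{t-1}$ is positive diagonal. In every product of $r$ consecutive $D_t$, each diagonal entry is at least $\Gamma$ times the next.

*Proof.* Extend the word periodically. The eigenvalues of $A_n\cdots A_1$ have distinct moduli, so they are real. Order its eigenvectors by decreasing modulus, transport them to time $t$, and normalize them. These are the columns of $E_t$, and they make $D_t$ positive diagonal.

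Fix $i<d$. Let $X_t$ be the span of the first $i$ columns and $Y_t$ the span of the rest. We claim that
$$B_{t'}\cdots B_{t+1}X_t\cap Y_{t'}=0\quad\text{whenever all }\|B_a-A_a\|<\varepsilon_0.\tag{7}$$

Write $B=B_{t'}\cdots B_{t+1}$. Let $\Phi$ be the unperturbed product over one period starting at $t'$. Let $\Psi$ be the unperturbed product from $t'$ to a later time congruent to $t$ modulo $n$. Let $\chi(B)$ be the determinant of the map on $X_{t'}$ obtained by applying $B\Psi$ and projecting along $Y_{t'}$.

The product of the top $i$ eigenvalues of $\Phi^{2p}B\Psi$ is real, nonzero and continuous in the $B_a$. Its sign is therefore independent of them. After positive rescaling, the $i$th exterior power of $\Phi^{2p}B\Psi$ converges as $p\to\infty$ to a matrix of rank at most one with trace $\chi(B)$. So if $\chi(B)\ne0$, that sign equals the sign of $\chi(B)$ for large $p$.

Thus $\chi$ cannot take both signs. But $\chi$ is the determinant of a surjective linear function of $B_{t'}$, so it takes both signs near any zero. This proves (7).

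If unit vectors $x\in X_t$ and $y\in Y_t$ were very close, then $B_t=(I+(y-x)x^\top)A_t$ would violate (7). So the angle between $X_t$ and $Y_t$ is bounded below, for every $i$. This gives $\|E_t^{-1}\|\le C$.

Now work in the bases $E_t$, and put
$$g(t,t')=\prod_{t<a\le t'}\frac{(D_a)_{i+1,i+1}}{(D_a)_{ii}}.$$
Let $\beta$ be a small constant and $0\le\theta\le1$. After step $t$, add $\beta$ times coordinate $i$ to coordinate $i+1$. After each of the next $r$ steps, subtract $\theta\beta$ times coordinate $i+1$ from coordinate $i$. These perturbations are allowed in (7). They multiply the leading $i\times i$ minor by
$$1-\theta\beta^2\sum_{t<t'\le t+r}g(t,t').$$
By (7) this never vanishes, so the sum is below $\beta^{-2}$ for all $t$ and $r$.

In particular, every $g$ is at most $\beta^{-2}$, and some $t'\in(t,t+r]$ has $g(t,t')\le\beta^{-2}/r$. Hence $g(t,t+r)=g(t,t')\,g(t',t+r)\le\beta^{-4}/r$. Take $r\ge\Gamma\beta^{-4}$. ∎

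*Proof of Theorem 3, part 1.* Take $S$ and $\Gamma$ from Lemma 1, and $r$ from Lemma 7. Pad the length to a multiple of $r$. Use the coordinates $SE_t^{-1}h$ at time $t$, and merge each block of $r$ cells into one. The kinks of a merged cell are all pullbacks of the original kinks along the affine pieces. There are $\mathrm{poly}(s)$ of them.

The Jacobians of a merged cell lie within $O(\varepsilon)$ of a single matrix $SD_{t+r}\cdots D_{t+1}S^{-1}$. By Lemmas 1 and 7, these matrices belong to a fixed compact set of TP matrices. So for small $\varepsilon$ the merged RNN is totally positive. This remains true if the coordinate changes are rounded to a sufficiently large constant number of bits, which gives size $\mathrm{poly}(s)$.

The merged RNN has at least as many regions as the original, so Theorem 1 bounds both. The same bound holds for every block of cells. The proof of Corollary 1 now applies to the original RNN. ∎

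### D.2 All Other LRNNs

We may assume that $\varepsilon$ is small and rational. We reduce from evaluating a topologically ordered circuit of NOR gates with fan-in at most two, which is P-complete (Greenlaw et al., 1995). A gate with no inputs is true.

**A scalar recurrence.** Number the gates $1,\dots,m$. Before processing gate $t$, maintain
$$z=\sum_{i\ge t}a_i8^{t-i},$$
where $a_i\in\{0,1,2\}$ counts the true inputs of gate $i$ among gates already processed. Initially $z=0$, and always $z\in[a_t,a_t+1/2]$.

Let $c_t$ be the sum of $8^{t-i}$ over all wires from gate $t$ to a gate $i$. Define
$$f_t(z)=\begin{cases}8(z+c_t)&z\le1/2,\\8(z-1)&1\le z\le3/2,\\8(z-2)&z\ge2,\end{cases}$$
and interpolate linearly in between. This map is 16-Lipschitz and maintains the invariant. After $f_1,\dots,f_{m-1}$, gate $m$ is true exactly when $z<1/2$.

**Case 1: some $A\in\mathcal A$ is singular.** Write $M^+$ for the Moore–Penrose inverse, which is rational when $M$ is. Take a rational $e\ne0$ with $Ae=0$, put $\rho=\varepsilon/16$, and set
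$$F_t(h)=Ah+\rho^tf_t(\rho^{1-t}e^+h)\,e.$$
This is an $\varepsilon$-perturbation. It sends $\rho^{t-1}ze$ to $\rho^tf_t(z)e$, so it simulates the scalar recurrence.

**Case 2: all members of $\mathcal A$ are invertible.** We first simulate the scalar recurrence by planar maps close to the identity. Fix a large integer $\nu$. To apply $f_t$ to the first coordinate of $(x,y)$, do the following.

1. Repeat $y\leftarrow(1-1/\nu)y$ a total of $L$ times.
2. Repeat $y\leftarrow y+f_t(x)/\nu$ a total of $\nu$ times.
3. Repeat $x\leftarrow(1-1/\nu)x$ a total of $L$ times.
4. Repeat $x\leftarrow x+y/\nu$ a total of $\nu$ times.

Starting from $(0,0)$, all values are at most $2^{O(m)}$. The final error is therefore $2^{O(m)}(1-1/\nu)^L$, which is below $1/4$ for some $L=O(m)$. The exact final value of $z$ is an integer, so the test $x<1/2$ still evaluates the circuit. Call the resulting steps $g_1,g_2,\dots$. Each satisfies $\mathrm{Lip}(g_t-\mathrm{id})\le16/\nu$.

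Since $\mathcal A$ is not separated, some product $B_p\cdots B_1$ with $A_t\in\mathcal A$ and $\|B_t-A_t\|<\varepsilon/2$ has two eigenvalues of equal nonzero modulus. It then has an invariant plane on which the eigenvalues are nonreal, opposite, or equal.

An arbitrarily small change of $B_p$ turns an equal pair into a nonreal pair. Another makes the argument of a nonreal pair a rational multiple of $\pi$. After repeating the word, we may thus assume that the product acts on the plane as a scalar $\rho>0$. A slight rescaling of $B_p$ makes $\rho$ rational.

Let $E_0:\mathbb R^2\to\mathbb R^d$ parametrize the plane. Extend the word periodically and set $E_t=B_tE_{t-1}$. Then $E_{t+p}=\rho E_t$ and
$$\|(E_t-A_tE_{t-1})E_{t-1}^+\|<\varepsilon/2.$$
Both properties survive replacing $E_0,\dots,E_{p-1}$ by nearby rational matrices and extending by $E_{t+p}=\rho E_t$. Define
$$F_t(h)=A_th+(E_t-A_tE_{t-1})E_{t-1}^+h+E_t\,(g_t-\mathrm{id})(E_{t-1}^+h).$$
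The numbers $\|E_t\|\|E_{t-1}^+\|$ are periodic. So for a large constant $\nu$, this is an $\varepsilon$-perturbation. It satisfies $F_t(E_{t-1}w)=E_tg_t(w)$ for all $w\in\mathbb R^2$, so it simulates the planar maps exactly.

In both cases an affine readout gives the circuit's value. The cells can be written in logspace, since rational arithmetic and powering can (Hesse et al., 2002). This proves part 2 of Theorem 3. ∎
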